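# Estimating Function Based Cross-Validation with a Dimension-Free Remainder and Optimal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an independent and identically distributed sample, a parameter identified by a possibly infinite dimensional estimating function, and $K$ candidate estimators. Van der Laan and Rubin selected among the candidates by cross-validating the norm of the estimating function. The remainder in their oracle inequality is the full norm of an empirical process, which grows with the dimension and can be infinite. We construct a selector whose remainder is of order $\sqrt{\log K/n}$ in every dimension, given a bound on one-dimensional variances. If the mean of the estimating function differs from $\psi_0-\psi$ by a $\rho$-Lipschitz map, $\rho<1$, the leading constant for the Euclidean norm is $C(\rho)=\sqrt{(1+\rho)/(1-\rho)}$. No loss function needs to exist. Randomization lowers the constant in expectation to $C(\rho/\sqrt{2-\rho^2})$. We prove that both constants, and the order of the remainder, are optimal. For the $\ell_1$ and supremum norms the optimal constant in probability is $(3+\rho)/(1-\rho)$. Finally, we apply the method to hazard estimation and to selection among value functions by Bellman error.

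## 1. Introduction

Suppose that $n$ independent copies of a random variable are available, and that the parameter of interest $\psi_0$ solves $P_0D(\cdot\mid\psi,\gamma_0)=0$ for an estimating function $D$ with nuisance parameter $\gamma$. The quality of a candidate $\psi$ can then be measured by $\|P_0D(\cdot\mid\psi,\gamma_0)\|$. Given $K$ estimators, one would like to choose from the data nearly as well as an oracle who knows this risk.

Van der Laan and Rubin [18] proposed replacing $P_0$ by the empirical distribution of a validation sample. Their main result, Theorem 4, bounds the risk of the selected estimator by the oracle risk, a nuisance term, and norms of the centered empirical process. With $d$ uncorrelated standardized components and the Euclidean norm, this last contribution is of order $\sqrt{d/n}$. Their Corollary 6 controls it by taking bounded components and summable weights, which excludes the $L^2$ norm of a function. In their density and hazard examples, with the trigonometric basis and the $L^2$ norm, both the criterion and the remainder are infinite.

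Better estimators of the individual risks do not remove the dimension. Robust mean estimators attain Gaussian error bounds [2,13], which are still of order $\sqrt{d/n}$. Quadratic statistics reduce this to $d^{1/4}/\sqrt n$, the limit for detecting a nonzero mean [3].

Dimension-free inequalities are known in special situations. When the parameter minimizes an expected loss, one can cross-validate that loss [8,17]. When $P_0D=\psi_0-\psi$ exactly, the minimum distance method [6,20] has leading constant 3, which is optimal in $L^1$ [4]. In Gaussian white noise, Goldenshluger [10] obtained the constant 3 for $L^p$ and the constant 1 for $L^2$. His $L^2$ theorem is the closest predecessor of ours, and corresponds to $\rho=0$ below.

For fixed points of a $\rho$-contraction, solving the equation on a given subspace approximates the parameter within a factor $(1-\rho^2)^{-1/2}$ of the best element of that subspace [16]. For linear equations, Mou, Pananjady and Wainwright [14] showed that such factors are statistically unavoidable. Their remainder grows with the dimension of the subspace, which for the span of our candidates can be $K$. Selection rules for Bellman equations pay for the error of an auxiliary regression [7], or are analyzed under exact or approximate realizability [12,19]. We know of no earlier determination of the optimal constant for selection when $\rho>0$.

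The method of [18] is motivated by the expansion $P_0D(\cdot\mid\psi,\gamma_0)\approx\psi_0-\psi$. We quantify it by requiring the error to be $\rho$-Lipschitz in $\psi$, and prove that

$$
\text{selected risk}\le\sqrt{\frac{1+\rho}{1-\rho}}\left\{\text{oracle risk}+c\,\sigma\sqrt{\frac{\log(VK/\delta)}{np}}+\text{nuisance term}\right\}
$$

with probability $1-\delta$. Here $V$ is the number of splits, $np$ is the validation sample size, $\sigma^2$ bounds the variance in a single direction, and $c$ is universal. With any smaller leading constant, every selector has a worst-case remainder of order at least $d^{1/4}/\sqrt n$. The minimum distance argument would give the constant $1+2/\sqrt{1-\rho^2}$, which is never below 3.

Several ingredients are borrowed. Testing along differences of candidates comes from [6,10,20]. Scoring a residual by the part that an auxiliary regression explains is the device of [1]. Our auxiliary regression is a lasso [15], which was used for Bellman equations in [9]. The objective of the randomized rule has the form used in $Q$-aggregation [5]. The lower bounds use the mixture method of [11], hiding part of the mean in high dimension as in [4,14]. The new step is Lemma 3. It compares two lasso scores sharply even when neither lasso is close to its target.

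Section 2 defines the selectors, and Section 3 proves the finite sample inequalities. Section 4 gives their consequences under a variance bound. Section 5 proves optimality, and Section 6 treats other norms. Section 7 contains two examples and Section 8 a summary. Three standard facts are collected in the appendix.

## 2. Cross-validation along differences of candidates.

Let $O_1,\dots,O_n$ be i.i.d. with distribution $P_0$, and let the parameter space lie in a real Hilbert space $H$. This includes the weighted Euclidean norms of [18], with weights that need not be summable. An estimating function is a family $D_u(O\mid\psi,\gamma)$, linear in $u\in H$, such that

$$P_0D_u(\cdot\mid\psi,\gamma)=\langle u,P_0D(\cdot\mid\psi,\gamma)\rangle$$

for a vector $P_0D(\cdot\mid\psi,\gamma)\in H$. If $D$ itself takes values in $H$, which is not required, then $D_u=\langle u,D\rangle$.

Let $B_n$ be a random split, independent of the data and taking at most $V$ values. Each split has $np$ validation observations, and $P^0_{n,B_n}$ is the empirical distribution of the others. Suppressing the split from the notation, put, for $k=1,\dots,K$ with $K\ge2$,

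$$
\psi_k=\hat\Psi_k(P^0_{n,B_n}),\quad \hat\gamma=\hat\Gamma(P^0_{n,B_n}),\quad
\mu_k=P_0D(\cdot\mid\psi_k,\hat\gamma),\quad \mu_k^0=P_0D(\cdot\mid\psi_k,\gamma_0).
$$

Our structural condition is that, for some $0\le\rho<1$, every split and all $j,k$,

$$
\|(\mu_j-\mu_k)+(\psi_j-\psi_k)\|\le\rho\,\|\psi_j-\psi_k\|. \tag{1}
$$

If $\psi\mapsto-P_0D(\cdot\mid\psi,\hat\gamma)$ is $m$-strongly monotone and $L$-Lipschitz, expanding the square shows that $(m/L^2)D$ satisfies (1) with $\rho^2=1-m^2/L^2$. The map need not be linear or a gradient.

**Benchmark selector.** Define

$$
\tilde\Theta(k)=\big(E_{B_n}\|\mu_k^0\|^2\big)^{1/2},\qquad 
\tilde k=\arg\min_k\tilde\Theta(k),\qquad
r_n=2\max_k\big(E_{B_n}\|\mu_k-\mu_k^0\|^2\big)^{1/2}.
$$

For a single split these are the risk, oracle and nuisance term in Theorem 4 of [18]. For several splits we average inside the square root, as in Sections 3 and 7 of that paper.

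### 2.1. *Method for construction of the criterion.*

For each split, let $\mathcal U$ be a finite nonempty set of unit vectors that contains $(\psi_j-\psi_k)/\|\psi_j-\psi_k\|$ whenever $\psi_j\ne\psi_k$. We call its elements probes. For $x\in H$ and $a\in\operatorname{span}\mathcal U$, put

$$
\|x\|_{\mathcal U}=\max_{u\in\mathcal U}|\langle u,x\rangle|,\qquad
\ell(a)=\min\Big\{\sum_u|c_u|:a=\sum_uc_uu\Big\}.
$$

Then $\|x\|_{\mathcal U}\le\|x\|$ and $|\langle a,x\rangle|\le\ell(a)\|x\|_{\mathcal U}$. From the validation sample we need only vectors $\hat\mu_k\in H$ and a known $\eta>0$ such that

$$
\|\hat\mu_k-\mu_k\|_{\mathcal U}\le\eta\quad\text{for every } k\text{ and every split}. \tag{2}
$$

This concerns finitely many real valued means. Section 4 constructs such $\hat\mu_k$.

Given offsets $\phi_k\in\operatorname{span}\mathcal U$ and numbers $\lambda>0$ and $0<\theta\le1$, compute

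$$
a_k=\arg\min_{a\in\operatorname{span}\mathcal U}\big\{\|\hat\mu_k-\phi_k-a\|^2+2\lambda\ell(a)\big\},\qquad v_k=\phi_k+a_k,
$$

$$
S_k=2\langle v_k,\hat\mu_k\rangle-\|v_k\|^2-2(1-\theta)\lambda\ell(a_k).
$$

The cross-validation criterion is

$$
\hat\Theta(k)=E_{B_n}\{S_k+18\eta\,\ell(\phi_k)\}.
$$

### 2.2. *The selectors.*

Suppose first that a value of $\rho$ satisfying (1) is known. In each split let $o$ minimize $\|\hat\mu_k\|_{\mathcal U}$, and take

$$\phi_k=(1-\rho^2)(\psi_o-\psi_k),\qquad \lambda=3\eta/\theta .$$

The selector $k_n$ minimizes $\hat\Theta$ with $\theta=\rho$.

The randomized selector $k_n^*$ uses $\theta=\rho_*\equiv\rho/\sqrt{2-\rho^2}$. It is drawn from a probability vector $\pi$ that minimizes

$$
\sum_j\pi_j\hat\Theta(j)+\theta\,E_{B_n}\Big\|\sum_j\pi_jv_j\Big\|^2. \tag{3}
$$

When $\rho=0$, both selectors use $a_k=0$ and omit the term containing $\lambda$.

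If $\rho$ is unknown, fix $\rho_0\in(0,1)$. The selector $k_n^\circ$ minimizes $\hat\Theta$ with $\phi_k=0$, $\theta=1$ and $\lambda=3\eta/\rho_0^2$.

## 3. General finite sample result.

Write $C(\rho)=\sqrt{(1+\rho)/(1-\rho)}$. The results of this section are deterministic. In the proofs, for a fixed split and indices $j,k$, we abbreviate $x_j\pm x_k$ to $x_\pm$ for any indexed quantity $x$. We also put

$$
g_k=\mu_k-\phi_k,\qquad z_k=\mu_k-v_k,\qquad \Phi=\ell(\phi_j)+\ell(\phi_k).
$$

**Theorem 1:** *Under (1) and (2),*

$$
\tilde\Theta(k_n)\le C(\rho)\big\{\tilde\Theta(\tilde k)+72\eta+r_n\big\}, \tag{4}
$$

$$
\Big(\sum_j\pi_j\tilde\Theta(j)^2\Big)^{1/2}\le C(\rho_*)\big\{\tilde\Theta(\tilde k)+72\eta+r_n\big\}. \tag{5}
$$

**Proof:** We begin with two properties of the offsets. Since $g_-=\mu_-+(1-\rho^2)\psi_-$, condition (1) gives

$$
\|g_-\|^2-\rho^2\|\mu_-\|^2=(1-\rho^2)\big\{\|\mu_-+\psi_-\|^2-\rho^2\|\psi_-\|^2\big\}\le0. \tag{6}
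$$

Testing (1) against the probe along $\psi_o-\psi_k$, and using (2) and the definition of $o$, we find

$$(1-\rho)\|\psi_o-\psi_k\|\le\|\mu_k-\mu_o\|_{\mathcal U}\le2\|\mu_k\|+2\eta .$$

As $\phi_k$ is a multiple of that probe,

$$
\ell(\phi_k)\le4(\|\mu_k\|+\eta). \tag{7}
$$

From now on let $k$ minimize $E_{B_n}\|\mu_k\|^2$, and call the minimum $Y^2$. Assume for the moment that $\rho>0$. Lemma 3 below, with $s=\theta$, gives for every $j$

$$
\|\mu_j\|^2-\|\mu_k\|^2\le S_-+\frac{\|g_-\|^2}{2\theta}+\frac\theta2\big(\|\mu_+\|^2-\|v_+\|^2\big)+10\eta\Phi. \tag{8}
$$

By (7) and the definition of $\hat\Theta$,

$$
E_{B_n}(S_-+18\eta\Phi)\le\hat\Theta(j)-\hat\Theta(k)+144\eta(Y+\eta). \tag{9}
$$

*The selector $k_n$.* Here $\theta=\rho$. By (6), (8) and the parallelogram law,

$$
(1-\theta)\|\mu_j\|^2\le(1+\theta)\|\mu_k\|^2+S_-+18\eta\Phi .
$$

Take $j=k_n$, average over splits, and use (9) and $\hat\Theta(k_n)\le\hat\Theta(k)$. With $X^2=E_{B_n}\|\mu_{k_n}\|^2$, this yields

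$$
(1-\theta)X^2\le(1+\theta)Y^2+144\eta(Y+\eta)\le(1+\theta)(Y+72\eta)^2. \tag{10}
$$

*The selector $k_n^*$.* Now $\rho^2=2\theta^2/(1+\theta^2)$, so (6) can be written as

$$\|g_-\|^2\le\theta^2\|\mu_-\|^2+\theta^2\big(\|\mu_-\|^2-\|g_-\|^2\big).$$

We have $\mu_-=v_-+z_-$ and $g_-=a_-+z_-$, and Lemma 3 gives $\|z_-\|_{\mathcal U}\le2(\lambda+\eta)$. Hence

$$
\|\mu_-\|^2-\|g_-\|^2=\|v_-\|^2-\|a_-\|^2+2\langle\phi_-,z_-\rangle\le\|v_-\|^2+4(\lambda+\eta)\Phi .
$$

Substituting in (8) and using $2\theta(\lambda+\eta)\le8\eta$, we obtain

$$
(1-\theta)\|\mu_j\|^2\le(1+\theta)\|\mu_k\|^2+S_--2\theta\langle v_j,v_k\rangle+18\eta\Phi. \tag{11}
$$

Let $\bar v=\sum_j\pi_jv_j$. The derivative of (3) at $\pi$ toward the $k$-th vertex of the simplex is nonnegative, so

$$
\sum_j\pi_j\hat\Theta(j)-\hat\Theta(k)-2\theta E_{B_n}\langle\bar v,v_k\rangle\le-2\theta E_{B_n}\|\bar v\|^2\le0 .
$$

Average (11) over the splits and over $j\sim\pi$, and use (9). This gives (10) again, now with $X^2=\sum_j\pi_jE_{B_n}\|\mu_j\|^2$.

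*The case $\rho=0$.* Here $v_k=\phi_k$, and $g_j=g_k$ by (6). The identity $\|\mu_k\|^2=2\langle\phi_k,\mu_k\rangle-\|\phi_k\|^2+\|g_k\|^2$ and (2) give $\|\mu_j\|^2-\|\mu_k\|^2\le S_-+2\eta\Phi$. So (10) holds for both selectors with $\theta=0$.

In every case $X\le C(\theta)(Y+72\eta)$. By Minkowski's inequality, the left side of (4) or (5) is at most $X+r_n/2$, and $Y\le\tilde\Theta(\tilde k)+r_n/2$. □

The guarantee of [18] can be kept alongside (4). Suppose their criterion, averaged as above, is known to be within $\bar\eta$ of $(E_{B_n}\|\mu_j\|^2)^{1/2}$ for all $j$. Minimize $\hat\Theta$ only over the candidates for which their criterion is within $2\bar\eta$ of its minimum. The index $k$ in the proof is among these. So (4) still holds, and in addition $\tilde\Theta(k_n)\le\tilde\Theta(\tilde k)+4\bar\eta+r_n$.

The next theorem applies to an arbitrary estimating function. Condition (1) is replaced by a measure of how much of $\mu_j-\mu_{\tilde k}$ the probes miss:

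$$
\varepsilon(\rho)=\max_{\text{splits}}\ \max_j\Big(\sqrt{1-\rho^2}\,\|\mu_j-\mu_{\tilde k}\|-\|\mu_j-\mu_{\tilde k}\|_{\mathcal U}\Big)_+ .
$$

**Theorem 2:** *Under (2) alone, simultaneously for all $\rho\in[\rho_0,1)$,*

$$
\tilde\Theta(k_n^\circ)\le C(\rho)\Big\{\tilde\Theta(\tilde k)+\frac{8\eta}{\rho_0^3}+\frac{\varepsilon(\rho)}\rho+r_n\Big\}.
$$

*If some positive multiple of $D$ satisfies (1), then $\varepsilon(\rho)=0$.*

**Proof:** Let $j=k_n^\circ$ and $k=\tilde k$. Put $c=\sqrt{1-\rho^2}$ and $e=2(\lambda+\eta)+\varepsilon(\rho)$. The offsets vanish, so $g_-=\mu_-$ and

$$\|a_-\|\ge\|\mu_-\|_{\mathcal U}-\|z_-\|_{\mathcal U}\ge c\|\mu_-\|-e .$$

Since $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$, it follows that

$$\|g_-\|^2-\|a_-\|^2\le\rho^2\|\mu_-\|^2+2ce\|\mu_-\| .$$

Apply Lemma 3 with $\theta=1$ and $s=\rho$, and average over splits. With $X^2=E_{B_n}\|\mu_j\|^2$ and $Y^2=E_{B_n}\|\mu_k\|^2$, we get

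$$
(1-\rho)X^2\le(1+\rho)Y^2+(ce/\rho)(X+Y).
$$

Divide by $1-\rho$ and note that $c/(1-\rho)=C(\rho)\ge1$. Then

$$X^2-C(\rho)^2Y^2\le C(\rho)(e/\rho)\,\{X+C(\rho)Y\},$$

so $X\le C(\rho)(Y+e/\rho)$. Now use $2(\lambda+\eta)\le8\eta/\rho_0^2$ and treat $r_n$ as before.

For the last claim, (6) shows that $\mu_-$ is within $\rho\|\mu_-\|$ of the line spanned by $\psi_-$, for any pair of indices. Its projection on that line therefore has length at least $c\|\mu_-\|$. Rescaling $D$ does not change this property. □

### 3.1. *Lemma for Theorems 1 and 2.*

**Lemma 3:** *Assume (2), and let the offsets be arbitrary. Then $\|z_k\|_{\mathcal U}\le\lambda+\eta$ for all $k$. If $0<s\le\theta\le1$ and $\lambda\ge3\theta\eta/s^2$, then for all $j,k$,*

$$
\|\mu_j\|^2-\|\mu_k\|^2\le S_-+\frac{\|g_-\|^2-\theta\|a_-\|^2}{2s}+\frac s2\big(\|\mu_+\|^2-\|v_+\|^2\big)+(4\eta+2s\lambda)\Phi .
$$

**Proof:** Put $\hat z_k=\hat\mu_k-v_k$, $b_k=\lambda\ell(a_k)$, $\beta=1-\theta$ and $L=\ell(a_j)+\ell(a_k)$. Perturbing the minimizer $a_k$ along a probe, and along $a_k$ itself, shows that

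$$
\|\hat z_k\|_{\mathcal U}\le\lambda,\qquad \langle a_k,\hat z_k\rangle=b_k. \tag{12}
$$

With (2), this proves the first claim.

The definition of $S_k$ gives

$$\|\mu_k\|^2=S_k+\|z_k\|^2+2\beta b_k-2\langle v_k,\hat\mu_k-\mu_k\rangle .$$

Subtracting this from the same identity for $j$,

$$
\|\mu_j\|^2-\|\mu_k\|^2\le S_-+\langle z_-,z_+\rangle+2\beta b_-+2\eta(L+\Phi). \tag{13}
$$

We bound the inner product by

$$
\langle z_-,z_+\rangle\le\frac1{2s}\|z_-+\beta a_-\|^2+\frac s2\|z_+\|^2-\beta\langle a_-,z_+\rangle ,
$$

and expand the two squares:

$$
\begin{aligned}
\|z_-+\beta a_-\|^2&=\|g_-\|^2-(1-\beta^2)\|a_-\|^2-2\theta\langle a_-,z_-\rangle,\\
\|z_+\|^2&=\|\mu_+\|^2-\|v_+\|^2-2\langle a_+,z_+\rangle-2\langle\phi_+,z_+\rangle .
\end{aligned}
$$

Here $1-\beta^2\ge\theta$ and $s|\langle\phi_+,z_+\rangle|\le(2s\lambda+2\eta)\Phi$. After substitution in (13), it remains to prove that $W(z)+2\eta L\le0$, where

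$$
W(z)=2\beta b_--\beta\langle a_-,z_+\rangle-\frac\theta s\langle a_-,z_-\rangle-s\langle a_+,z_+\rangle .
$$

By (12), the numbers $\alpha_j=b_j-\langle a_j,\hat z_k\rangle$ and $\alpha_k=b_k-\langle a_k,\hat z_j\rangle$ are nonnegative, and

$$
\langle a_-,\hat z_+\rangle=2b_--\alpha_-,\qquad
\langle a_-,\hat z_-\rangle=\alpha_+,\qquad
\langle a_+,\hat z_+\rangle=2\lambda L-\alpha_+ .
$$

Since $\alpha_-\le\alpha_+$ and $\beta+s\le1\le\theta/s$,

$$
W(\hat z)=\beta\alpha_-+(s-\theta/s)\alpha_+-2s\lambda L\le-2s\lambda L .
$$

Replacing $\hat z$ by $z$ changes each of the three inner products by at most $2\eta L$. Their coefficients sum in absolute value to at most $2\theta/s$. Therefore

$$
W(z)+2\eta L\le2L\,(3\theta\eta/s-s\lambda)\le0. \qquad\square
$$

## 4. Corollaries of Theorem 1.

Let the probes be just the normalized differences, or any one unit vector if all candidates coincide. Assume that, almost surely, for a known $\sigma>0$,

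$$
\operatorname{Var}_{P_0}D_u(\cdot\mid\psi_k,\hat\gamma)\le\sigma^2\quad\text{for all splits, all }k\text{ and all }u\in\mathcal U. \tag{14}
$$

The assumptions of Corollary 6 in [18], namely components bounded by $M$ and weights summing to one, imply (14) with $\sigma=M$.

Fix $\delta\in(0,1)$ and suppose that $J=\lceil8\log(VK^3/\delta)\rceil\le np$. Let $y_{k,u}$ be the median of $J$ block means of $D_u(\cdot\mid\psi_k,\hat\gamma)$ over the validation sample. Let $\hat\mu_k$ minimize $\max_u|\langle u,x\rangle-y_{k,u}|$ over $x\in\operatorname{span}\mathcal U$, and set

$$\eta=4\sigma\sqrt{2J/(np)} .$$

**Corollary 4:** *Under (14), condition (2) holds with probability at least $1-\delta$. If (1) holds almost surely, then (4) and (5) hold with probability at least $1-\delta$. If in addition $\|\psi_j-\psi_k\|\le R$ almost surely for all $j,k$, then*

$$
E\tilde\Theta(k_n^*)\le C(\rho_*)\big\{E\tilde\Theta(\tilde k)+72\eta+Er_n\big\}+2\delta R .
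$$

**Proof:** For each split, condition on the training sample and apply Lemma 9. There are at most $VK^3$ means in total. So with probability at least $1-\delta$, every $y_{k,u}$ is within $\eta/2$ of $\langle u,\mu_k\rangle$. The projection of $\mu_k$ on $\operatorname{span}\mathcal U$ competes in the definition of $\hat\mu_k$, and (2) follows.

On the remaining event, (1) gives $\tilde\Theta(j)\le\tilde\Theta(\tilde k)+2R+r_n$ for every $j$. Taking expectations completes the proof. □

### 4.1. *Asymptotic implications.*

Taking $\delta=1/n$ gives a counterpart of Corollary 12 of [18] with no restriction on the dimension or the weights.

**Corollary 5:** *Suppose the assumptions of Corollary 4 hold for each $n$, with $\rho=\rho_n\to0$, and that*

$$
\frac{\sigma\sqrt{\log(nVK)/(np)}+R/n+Er_n}{E\tilde\Theta(\tilde k)}\to0 .
$$

*Then $E\tilde\Theta(k_n^*)/E\tilde\Theta(\tilde k)\to1$.*

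**Proof:** The ratio is at least one, and Corollary 4 bounds it by $1+o(1)$. □

## 5. Optimality of the constants and the remainder.

By a *$(\rho,\sigma)$-problem* we mean a model, an estimating function without nuisance parameter, and $K$ constant candidates, such that for every $P$ in the model:

- the map $\psi\mapsto\psi+PD(\cdot\mid\psi)$ is $\rho$-Lipschitz on all of $H$;
- at each candidate, $D_u$ has variance at most $\sigma^2$ for every unit $u$.

The estimating equation then has a unique solution, and (1) and (14) hold. In the next theorem a selector $\hat k$ may be randomized, may know the model, and may use all $n$ observations.

**Theorem 6:** *Let $0\le\rho<1$.*

*(a) For $A<C(\rho)$ and $\delta<1/2$ there is $c>0$ with the following property. For all $\sigma,n,d$ there is a $(\rho,\sigma)$-problem with $K=2$ and $\dim H=d+2$ in which every selector satisfies, for some $P$,*

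$$
P\big\{\tilde\Theta(\hat k)\ge A\tilde\Theta(\tilde k)+c\sigma d^{1/4}/\sqrt n\big\}>\delta .
$$

*(b) For $A<C(\rho_*)$ there are $K$ and $c>0$ with the following property. For all $\sigma,n,d$ there is a $(\rho,\sigma)$-problem with $\dim H=d+K$ in which every selector satisfies, for some $P$,*

$$
E\tilde\Theta(\hat k)\ge A\tilde\Theta(\tilde k)+c\sigma d^{1/4}/\sqrt n .
$$

*(c) For all $\sigma,n$ and $K\ge2$ there is a $(\rho,\sigma)$-problem in which $\tilde\Theta(\tilde k)=0$ for all $P$, and every selector satisfies, for some $P$,*

$$
P\Big\{\tilde\Theta(\hat k)\ge\tfrac14C(\rho)\,\sigma\sqrt{\log K/n}\Big\}\ge1-K^{-1/4}.
$$

**Proof:** Let $H=\mathbb R^K\times\mathbb R^d$ and $\kappa=1-\rho^2$. Let $x_1,\dots,x_K\in\mathbb R^K$ form a regular simplex centered at zero, with $\|x_k\|=a$ and edge length $e=a\sqrt{2K/(K-1)}$. The candidates are $\psi_k=(x_k/\kappa,0)$. Put

$$\Delta=e\rho/\sqrt\kappa,\qquad h_k(x)=\big(1-\|\kappa x-x_k\|/e\big)_+ .$$

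An observation consists of independent Gaussian vectors $Z\in\mathbb R^K$ and $X_0,\dots,X_K\in\mathbb R^d$, each with covariance $\sigma^2I/2$. The estimating function is

$$
D(O\mid(x,y))=\Big(Z-\kappa x,\ \ X_0-\sum_{k=1}^Kh_k(x)X_k-y\Big).
$$

The model consists of laws $P_{i,w}$, indexed by $1\le i\le K$ and $w\in\{\pm d^{-1/2}\}^d$. Under $P_{i,w}$ the means of $Z$, $X_0$ and $X_i$ are $m_i$, $(\zeta+\Delta)w$ and $\Delta w$, and the other means are zero. We choose $a$, $m_i$ and $\zeta$ below.

At $\psi=(x,y)$ we have

$$\psi+P_{i,w}D(\cdot\mid\psi)=\big(m_i+\rho^2x,\ \{\zeta+\Delta-\Delta h_i(x)\}w\big).$$

The squared Lipschitz constant of this map is at most $\rho^4+(\Delta\kappa/e)^2=\rho^2$. Since $h_k(x_j/\kappa)=1\{j=k\}$, the variance condition holds as well. The risks are

$$
\tilde\Theta(i)^2=\|m_i-x_i\|^2+\zeta^2,\qquad
\tilde\Theta(k)^2=\|m_i-x_k\|^2+(\zeta+\Delta)^2\quad(k\ne i).
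$$

Let $Q_i$ be the law of the sample when $w$ is drawn uniformly, and $Q_0$ its law when all means vanish. Lemma 10 and $\cosh t\le \exp(t^2/2)$ give

$$
1+\chi^2(Q_i,Q_0)\le\exp\Big(\frac{2n\|m_i\|^2}{\sigma^2}+\frac{\tau^2}{2d}\Big),\qquad
\tau=\frac{2n\{(\zeta+\Delta)^2+\Delta^2\}}{\sigma^2}. \tag{15}
$$

Given a selector, fix $i$ with $Q_0(\hat k=i)\le1/K$.

*Parts (a) and (b).* Let $A_K\ge1$ solve $A_K-1/A_K=\Delta/a$, a ratio that does not depend on $a$. Since $C(t)-1/C(t)=2t/\sqrt{1-t^2}$, we have $A_2=C(\rho)$ and $A_K\ge C(\rho_*)$ for all $K$.

Take $m_i=0$ for all $i$, and $\zeta=a/A_K$. Then $\zeta+\Delta=aA_K$, so

$$\tilde\Theta(i)\ge a,\qquad \tilde\Theta(k)=A_K\tilde\Theta(i)\quad(k\ne i).$$

Set $a=\epsilon\sigma d^{1/4}/\sqrt n$. By (15), $\chi^2(Q_i,Q_0)\le\omega^2$, where $\omega^2=\exp(8\epsilon^4A_K^4)-1$. Lemma 10 then shows that, for some $w$,

$$P_{i,w}(\hat k\ne i)\ge1-1/K-\omega .$$

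For (a), take $K=2$ and $\epsilon$ so small that $1/2-\omega>\delta$. For (b), take $K$ large and then $\epsilon$ small, so that $(1-1/K-\omega)A_K>A$.

*Part (c).* Take $m_i=x_i$ for all $i$, $\zeta=0$ and $a^2=\sigma^2\log K/(8n)$. For large $d$, (15) is at most $K^{1/2}$, so Lemma 10 gives $Q_i(\hat k=i)\le K^{-1/4}$. The same bound holds under $P_{i,w}$ for some $w$. Finally, $\tilde\Theta(i)=0$, while for $k\ne i$

$$\tilde\Theta(k)=e/\sqrt\kappa\ge\sqrt2\,a\,C(\rho)/2=\tfrac14C(\rho)\sigma\sqrt{\log K/n}. \qquad\square$$

With $d=n^2$, the candidates in (a) and (b) stay bounded as $n$ grows, but the remainder does not tend to zero. Together with Corollary 4, this shows that $C(\rho)$ is the smallest constant that allows a vanishing dimension-free remainder in probability, and $C(\rho_*)$ is the smallest in expectation. Part (c) shows that, at a fixed confidence level and number of splits, and for fixed $p$, the remainder has the optimal order jointly in $n,K,\sigma$ and $\rho$.

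## 6. Other norms.

Corollary 6 of [18] also covers weighted $\ell_1$ and supremum norms. For a general norm, take as probes linear functionals of norm one that attain the norms of the differences $\psi_j-\psi_k$. The construction in Section 4 still gives (2), with $x$ now ranging over the whole space. The upper bound below is the classical minimum distance argument [6,20]. The lower bound extends the factor 3 of [4] to $\rho>0$.

**Theorem 7:** *For any norm, under (1) and (2), the minimizer $\hat k$ of $E_{B_n}\|\hat\mu_k\|_{\mathcal U}^2$ satisfies*

$$
\tilde\Theta(\hat k)\le\frac{3+\rho}{1-\rho}\big\{\tilde\Theta(\tilde k)+\eta+r_n\big\}.
$$

*For the weighted $\ell_1$ and supremum norms, no selector achieves a smaller constant with a dimension-free remainder and failure probability $\delta<1/2$, even when $K=2$.*

**Proof:** By (1), $\|\mu_-\|\le(1+\rho)\|\psi_-\|$ and $\|\mu_-\|_{\mathcal U}\ge(1-\rho)\|\psi_-\|$. Hence

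$$
\|\mu_j\|\le\|\mu_k\|+\frac{1+\rho}{1-\rho}\big(\|\hat\mu_j\|_{\mathcal U}+\eta+\|\mu_k\|\big).
$$

Take $j=\hat k$, $k=\tilde k$ and root mean squares over splits. The definition of $\hat k$ and the bound $\|\hat\mu_k\|_{\mathcal U}\le\|\mu_k\|+\eta$ give the inequality, with $r_n$ treated as before.

For the lower bound let $\|x\|=d^{-1}\sum_b|x_b|$, and divide the $d$ coordinates into blocks of size $N\ge2$. Let $w$ equal $N$ at one uniformly chosen coordinate of each block, independently across blocks, and zero elsewhere. Then $\|w\|=1$ and $Ew=\mathbf 1$. For $h>0$ put

$$f=h(1-\rho)w,\qquad f'=h\{(1+\rho)w-2\cdot\mathbf 1\}.$$

These have norms $h(1-\rho)$ and $h(3+\rho-4/N)$.

An observation consists of independent $X_k\sim N(\mu_k,d\sigma^2I)$, $k=1,2$, where $(\mu_1,\mu_2)$ is either $(f,f')$ or $(-f',-f)$. Every functional of norm one has variance at most $\sigma^2$. Take $\psi_1=-h\mathbf 1$, $\psi_2=h\mathbf 1$ and

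$$
D(O\mid\psi)=-\psi+\frac{1-t}2(X_1+\psi_1)+\frac{1+t}2(X_2+\psi_2),\qquad t=\frac1{hd}\sum_b\psi(b).
$$

In both cases $(\mu_2+\psi_2)-(\mu_1+\psi_1)=2h\rho w$. So $\psi+PD(\cdot\mid\psi)$ is $\rho$-Lipschitz.

In both cases the average of $(\mu_1,\mu_2)$ over $w$ is $h(1-\rho)(\mathbf 1,-\mathbf 1)$. Let $Q_0$ be the law of the sample at this average. By Lemma 10, each of the two mixtures satisfies

$$1+\chi^2=E\exp\{\tau\,(w-\mathbf 1)\cdot(w'-\mathbf 1)\},\qquad 0<\tau\le4nh^2/(d\sigma^2),$$

where $w'$ is an independent copy of $w$. The dot product is a sum of $d/N$ independent centered variables, each with range of length $N^2$. With $h=\epsilon\sigma d^{1/4}/\sqrt n$, Hoeffding's lemma gives $1+\chi^2\le\exp(2\epsilon^4N^3)$.

For small $\epsilon$, every selector therefore picks the worse candidate with probability above $\delta$ under some law in the model. Given $A<(3+\rho)/(1-\rho)$, choose $N$ with $3+\rho-4/N>A(1-\rho)$, then choose $\epsilon$, and let $d\to\infty$. The excess over $A\tilde\Theta(\tilde k)$ is a fixed positive multiple of $h$, which is unbounded.

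The isometry $x\mapsto(d^{-1}\sum_bs_bx_b:s\in\{\pm1\}^d)$ carries this example to the supremum norm. □

## 7. Cross-validation for hazards and value functions.

### 7.1. *Example: Hazard estimation.*

Let $X\ge0$ have bounded density $f_0$, survival function $\bar F_0$ and hazard $\psi_0$. Take $H=L^2[0,\tau]$, where $\bar F_0(\tau)>0$. With $\bar F$ the empirical survival function of the training sample, the estimating function of Section 6.2 in [18] is

$$
D_u(X\mid\psi,\bar F)=\frac{u(X)1\{X\le\tau\}}{\bar F(X)}-\int_0^{X\wedge\tau}\frac{u\psi}{\bar F}.
$$

Its mean is $(\bar F_0/\bar F)(\psi_0-\psi)$, so $\tilde\Theta$ is the $L^2$ error. For unit $u$, its standard deviation is at most $(\|f_0\|_\infty^{1/2}+\|\psi\|)/\bar F(\tau)$.

Condition (1) holds for any $\rho<1$ that bounds $\sup_{[0,\tau]}|\bar F_0/\bar F-1|$ in every split. For fixed $V$ and $p$, this supremum is $O_P(n^{-1/2})$. Moreover $(1-\rho)\|\mu_k^0\|\le\|\mu_k\|\le(1+\rho)\|\mu_k^0\|$. So (10) gives

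$$\tilde\Theta(k_n)\le C(\rho)^3\{\tilde\Theta(\tilde k)+72\eta\},$$

with no additive nuisance term. Loss-based methods can also treat this problem, but the inequality of [18] gives no finite bound for it.

### 7.2. *Example: Selection by Bellman error.*

Let $O=(X,W,X')$ consist of a state, a reward and the next state, where $X$ and $X'$ have the same unknown law $\nu$. For a discount factor $\rho$, put

$$D_u(O\mid\psi)=u(X)\{W+\rho\psi(X')-\psi(X)\}.$$

Then $\mu_k(x)=E\{W+\rho\psi_k(X')-\psi_k(X)\mid X=x\}$ is the Bellman error. Jensen's inequality gives (1) in $L^2(\nu)$. Unless the chain is reversible, this mean is not a gradient.

Since $\nu$ is unknown, we work with the empirical norm. Use one split with $m=np$ validation triples, and let $H=\mathbb R^m$ with $\|x\|_m^2=m^{-1}\sum_ix_i^2$. Identify a function with its values at the validation states, and use the normalized differences as probes. Let $\hat\mu_k$ have entries $W_i+\rho\psi_k(X_i')-\psi_k(X_i)$.

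**Corollary 8:** *Suppose $1/2\le\rho<1$, $|W|\le M$ and $|\psi_k|\le M$ for all $k$. Put $t=\log(4K^3/\delta)$, $\eta=M\sqrt{8t/m}$ and $\rho_0=1/2$. With probability at least $1-\delta$,*

$$
\|\mu_{k_n^\circ}\|_{L^2(\nu)}\le C(\rho)\min_k\|\mu_k\|_{L^2(\nu)}+\frac{400M}{1-\rho}\sqrt{\frac tm}.
$$

**Proof:** Given the training sample and the validation states, the entries of $\hat\mu_k-\mu_k$ are independent and centered, with ranges of length at most $4M$. By Hoeffding's inequality, (2) holds with probability at least $1-\delta/2$.

Apply Lemma 11 to the functions $\mu_k$, $\mu_-$ and $\mu_-+(1-\rho^2)\psi_-$. Up to sign there are at most $K^3$ of them, all bounded by $6M$. With probability at least $1-\delta/2$, their empirical and population norms differ by at most $\xi=18M\sqrt{t/m}$.

Let $x=\|\mu_-\|_m$, and let $y$ be the length of the empirical projection of $\mu_-$ on the span of $\psi_-$. By (6) in $L^2(\nu)$, the empirical distance from $\mu_-$ to this span is at most $\rho x+2\xi$. Thus $x\le\sqrt{y^2+\rho^2x^2}+2\xi$. With $c=\sqrt{1-\rho^2}$, this gives $y^2\ge c^2x^2-4\xi x$, and hence $y\ge cx-4\xi/c$. So $\varepsilon(\rho)\le4\xi/c$.

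Apply Theorem 2 in $\mathbb R^m$ and return to population norms. Since $C(\rho)\le C(\rho)/c=1/(1-\rho)$, the remainder is at most $(64\eta+10\xi)/(1-\rho)$, which is below the stated bound. □

No candidate needs to be correct, and the Bellman errors need not be estimable. Theorem 6 concerns the whole class of $(\rho,\sigma)$-problems, and we do not claim that $C(\rho)$ is optimal within this particular model.

## 8. Summary

The remainder in estimating function based cross-validation can be reduced from the full norm of an empirical process to its largest component along the differences of the candidates. Under (1), this replaces a term of order $\sqrt{d/n}$ by one of order $\sqrt{\log K/n}$, and it requires only finite variances. The best possible leading constants are as follows.

| Norm | Guarantee | Optimal constant |
|---|---|---|
| Euclidean | in probability | $\sqrt{(1+\rho)/(1-\rho)}$ |
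| Euclidean | in expectation | $\sqrt{(1+\rho_*)/(1-\rho_*)}$, where $\rho_*=\rho/\sqrt{2-\rho^2}$ |
| $\ell_1$ or supremum | in probability | $(3+\rho)/(1-\rho)$ |

Theorem 4 of [18] needs no structural condition. Letting $\rho\uparrow1$ in Theorem 6 shows that a dimension-free inequality must have one. Our Euclidean selectors also use a known bound on the noise level. Theorem 2 shows that the optimal constant in probability can be attained without knowing $\rho$, for all $\rho\ge\rho_0$, at the price of a factor $\rho_0^{-3}$ in the remainder.

## Appendix.

### Some standard lemmas

**Lemma 9** (median of means, see [13]): *Take $J\le m$ disjoint blocks of size $\lfloor m/J\rfloor$ from $m$ i.i.d. variables with variance at most $\sigma^2$. With probability at least $1-e^{-J/8}$, the median of the block means is within $2\sigma\sqrt{2J/m}$ of the mean.*

**Proof:** By Chebyshev's inequality, each block mean misses this bound with probability at most $1/4$. Apply Hoeffding's inequality to the number of misses. □

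**Lemma 10** (see [11]): *Let $Q$ be the law of $n$ independent observations from $N(m_0+\Lambda,s^2I)$, where a bounded random vector $\Lambda$ is drawn once. Let $Q_0$ correspond to $\Lambda=0$. Then*

$$1+\chi^2(Q,Q_0)=E\exp(n\,\Lambda\cdot\Lambda'/s^2),$$

*where $\Lambda'$ is an independent copy of $\Lambda$. For every event $F$, possibly involving independent randomization,*

$$Q(F)\le Q_0(F)+\sqrt{\chi^2(Q,Q_0)},\qquad Q(F)^2\le\{1+\chi^2(Q,Q_0)\}\,Q_0(F).$$

**Proof:** For the identity, integrate the product of two Gaussian likelihood ratios under $Q_0$. Both inequalities follow from the Cauchy–Schwarz inequality. □

**Lemma 11:** *If $|f|\le M$, then with probability at least $1-2e^{-t}$ its empirical $L^2$ norm on $m$ i.i.d. observations is within $3M\sqrt{t/m}$ of its population norm.*

**Proof:** Bernstein's inequality gives $|\,\|f\|_m^2-\|f\|^2|\le M\|f\|\sqrt{2t/m}+M^2t/m$ with this probability. For nonnegative numbers, $|x^2-y^2|\le ay+b^2$ implies $|x-y|\le a+b$. □
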